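# A Counting Proof for Newton's Method in Fractional Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Radzik proved that Newton's method maximizes a ratio of two linear functions over a subset of $\{0,1\}^p$, on which the denominator is positive, in $O(p^4\log^2 p)$ iterations. We give a short proof of the stronger bound $2p\log_2(2p)+3$. The differences of consecutive iterates have distinct subset sums, and the bound follows by counting these sums. It is tight up to a constant factor. We also simplify the proof of Radzik's second result, the $O(m)$ bound for the maximum mean-weight cut problem in a network with $2m$ arcs, nonnegative capacities and weights, and a finite optimum. A telescoping sum shows that $6m+1$ iterations suffice.

## 1 Introduction

An instance of *linear fractional combinatorial optimization* (LFCO) consists of a set $\mathcal X\subseteq\{0,1\}^p$, a cost vector $\mathbf a\in\mathbb R^p$, and a weight vector $\mathbf b\in\mathbb R^p$. The task is to

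$$\text{maximize}\quad \frac{\mathbf{ax}}{\mathbf{bx}},\quad\text{subject to}\quad \mathbf x\in\mathcal X .$$

Juxtaposition of vectors denotes the scalar product, and logarithms are binary. As in Radzik's paper [7], $\mathbf{bx}$ is positive for every $\mathbf x\in\mathcal X$, and $\mathbf{ax}$ is positive for at least one. Individual costs and weights may have either sign. The optimum $\delta^*$ is the unique root of

$$h(\delta)=\max_{\mathbf x\in\mathcal X}\,(\mathbf a-\delta\mathbf b)\mathbf x .$$

Newton's method, also known as Dinkelbach's method [2], looks for this root by maximizing one linear function over $\mathcal X$ in each iteration.

Radzik [7, Theorem 3] showed that the number of iterations is $O(p^4\log^2p)$. He later obtained $O(p^2\log^2p)$ [8] using a lemma of Goemans, which says that a geometrically decreasing sequence of positive signed subsums of $p$ numbers has length $O(p\log p)$. Wang, Yang, and Zhang [9] proved $O(p^2\log p)$, the best bound we know of for the unmodified method. Dadush, Koh, Natura, and Végh [1] reached $O(p\log p)$ for a different algorithm, which adds a look-ahead step to each iteration.

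The earlier proofs known to us have two stages. They establish a rate of convergence and convert it into geometrically decreasing sequences of signed sums. Then they bound the length of such sequences by a separate lemma. The shortest of them for the unmodified method combines Radzik's convergence inequality with Goemans' lemma, applied to the $p^2$ products $a_jb_k$.

Our proof, in Section 2, needs no rate of convergence, no geometric sequence, and no products of the data. We observe that the differences of consecutive iterates have distinct subset sums, and we count these sums. The count is the familiar one from coin-weighing problems (see [4]). What is new is that it applies directly to the iterates. It gives $O(p\log p)$ iterations for the unmodified method, and Section 5 shows that this order is optimal.

The other main result of [7], its Theorem 7, is an $O(m)$ bound for the maximum mean-weight cut problem. Its proof divides the iterations into two classes and assigns them to arcs by means of two technical lemmas, one on sequences and one on matrices. In Sections 3 and 4 we keep Radzik's convergence inequality and his use of successive maximum flows, and we replace the assignment and both lemmas with one telescoping sum. The only results we use without proof are standard facts about maximum flows, stated in Section 3.

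## 2 Newton's Method for the General Problem

The method starts with $\delta_1=0$. Iteration $i$ finds a vector $\mathbf x_i\in\mathcal X$ that maximizes $(\mathbf a-\delta_i\mathbf b)\mathbf x$, with ties broken arbitrarily. Let

$$H_i=(\mathbf a-\delta_i\mathbf b)\mathbf x_i,\qquad B_i=\mathbf b\mathbf x_i .$$

If $H_i=0$, then $\delta_i=\delta^*$ and the method stops. Otherwise it continues with

$$\delta_{i+1}=\frac{\mathbf a\mathbf x_i}{\mathbf b\mathbf x_i}=\delta_i+\frac{H_i}{B_i}. \tag{1}$$

We have $H_1>0$ and $H_{i+1}\ge(\mathbf a-\delta_{i+1}\mathbf b)\mathbf x_i=0$. Thus $H_i>0$ unless iteration $i$ is the last one, and the sequence $(\delta_i)$ is strictly increasing.

The idea is to measure all iterates with the objective used in iteration $k+1$. Its value jumps from zero at $\mathbf x_k$ to its maximum at $\mathbf x_{k+1}$. Along the later iterates it descends, but it stays positive. So the one jump is larger than all later steps together.

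**Lemma 1** Suppose that $H_1,\dots,H_{q+1}$ are positive, and let $\mathbf y_j=\mathbf x_j-\mathbf x_{j+1}$ for $1\le j\le q$. Then the $2^q$ sums $\sum_{j\in J}\mathbf y_j$, where $J\subseteq\{1,\dots,q\}$, are distinct.

**Proof.** Suppose that two different sets have the same sum, and let $k$ be the smallest index that belongs to exactly one of them. Then

$$\mathbf y_k=\sum_{j=k+1}^q\varepsilon_j\mathbf y_j,\qquad\text{where } \varepsilon_j\in\{-1,0,1\}. \tag{2}$$

Put $\mathbf c=\mathbf a-\delta_{k+1}\mathbf b$. For $k<j\le q$, the optimality of $\mathbf x_j$ and $\mathbf x_{j+1}$ gives

$$(\mathbf a-\delta_j\mathbf b)\mathbf y_j\ \ge\ 0\ \ge\ (\mathbf a-\delta_{j+1}\mathbf b)\mathbf y_j .$$

The affine function $\delta\mapsto(\mathbf a-\delta\mathbf b)\mathbf y_j$ is therefore nonnegative for all $\delta\le\delta_j$. In particular, $\mathbf c\mathbf y_j\ge0$. Moreover, $\mathbf c\mathbf x_k=0$ by (1), and $\mathbf c\mathbf x_{q+1}\ge H_{q+1}>0$ because $\delta_{k+1}\le\delta_{q+1}$ and $\mathbf b\mathbf x_{q+1}>0$. Hence

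$$\sum_{j=k+1}^q|\mathbf c\mathbf y_j|\ =\ \mathbf c\mathbf x_{k+1}-\mathbf c\mathbf x_{q+1}\ <\ \mathbf c\mathbf x_{k+1}\ =\ |\mathbf c\mathbf y_k| ,$$

which contradicts (2). ∎

**Theorem 1** *On every LFCO problem, Newton's method stops after at most $2p\log(2p)+3$ iterations.*

**Proof.** Let $q$ be as in Lemma 1 and fix a coordinate. The entries of $\mathbf y_1,\dots,\mathbf y_q$ in this coordinate belong to $\{-1,0,1\}$. If $l$ of them are negative, then their subset sums are integers in $[-l,\,q-l]$, so they take at most $q+1$ values. By Lemma 1,

$$2^q\le(q+1)^p .$$

Since $\log s\le s$ for $s>0$, we get

$$q\ \le\ p\log(2p)+p\log\frac{q+1}{2p}\ \le\ p\log(2p)+\frac{q+1}{2},$$

that is, $q\le 2p\log(2p)+1$. So at most $2p\log(2p)+2$ iterations have $H_i>0$, and only one more can follow them. ∎

## 3 Transshipments and mean-weight cuts

A *network* $G=(V,E,u,d)$ has a symmetric set $E$ of $2m$ arcs, capacities $u:E\to[0,+\infty]$, and demands $d:V\to\mathbb R$ with $d(V)=0$. Functions are extended to sets by summation. A *transshipment* is an antisymmetric function $f:E\to\mathbb R$ such that $f\le u$ and the net inflow at each vertex $v$ is $d(v)$. A network is *feasible* if it has a transshipment. Given weights $b:E\to[0,+\infty)$, we write $G_\delta$ for $G$ with capacities $u+\delta b$.

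A partition of $V$ into sets $S$ and $T$, either of which may be empty, defines the *cut* $(S,T)$ of all arcs from $S$ to $T$. Every transshipment satisfies $f(S,T)=d(T)$. The *surplus* of the cut in $G_\delta$ is

$$d(T)-u(S,T)-\delta\, b(S,T).$$

From here through Section 4, $h(\delta)\ge0$ denotes the largest surplus of a cut in $G_\delta$. We assume that $G$ is infeasible and that $G_\delta$ is feasible for some $\delta>0$. Radzik considers the following two problems.

**Minimum maximum capacity violation cost problem (MCVC).** Find the least $\delta\ge0$ for which $G_\delta$ is feasible.

**Maximum mean-weight cut problem (MWC).** Find the largest value of $(d(T)-u(S,T))/b(S,T)$ over the cuts with positive surplus in $G$.

Add a new source with an arc of capacity $-d(v)$ to each vertex with $d(v)<0$, and a new sink with an arc of capacity $d(v)$ from each vertex with $d(v)>0$. By a *flow* in $G_\delta$ we mean a flow from this source to this sink. The source-sink cut corresponding to $(S,T)$ has capacity equal to the sum of the positive demands minus the surplus of $(S,T)$. The max-flow min-cut theorem [5] and the shortest augmenting path rule [3] therefore give the following facts.

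* **(F1)** A maximum flow in $G_\delta$ leaves exactly $h(\delta)$ units of demand unmet, and it saturates all arcs of every cut with surplus $h(\delta)$.
* **(F2)** Any flow can be turned into a maximum flow by finitely many augmentations along simple paths.

By (F1), $G_\delta$ is feasible exactly when $h(\delta)=0$. Thus MCVC and MWC have the same answer, the smallest root of $h$.

## 4 Newton's method for mean-weight cuts

Again $\delta_1=0$. Iteration $i$ finds any cut $C_i=(S_i,T_i)$ of maximum surplus in $G_{\delta_i}$, which takes one maximum flow computation. Let $H_i=h(\delta_i)$ and $B_i=b(C_i)$. If $H_i=0$, the method stops. Otherwise $B_i>0$, since some $G_\delta$ is feasible, and the method continues with

$$\delta_{i+1}=\frac{d(T_i)-u(C_i)}{B_i}=\delta_i+\frac{H_i}{B_i}. \tag{3}$$

The cut $C_i$ never has a positive surplus again, so the method terminates. Let $q$ be the number of iterations with $H_i>0$. We begin with Radzik's convergence inequality and his proof of it.

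**Lemma 2** For $1\le k<q$,

$$\frac{H_{k+1}}{H_k}+\frac{B_{k+1}}{B_k}\le1 .$$

In particular, $H_1>\dots>H_q$ and $B_1>\dots>B_q$.

**Proof.** By (3), the surplus of $C_{k+1}$ in $G_{\delta_k}$ is $H_{k+1}+(H_k/B_k)B_{k+1}$. It cannot exceed $H_k$. ∎

For an arc $e\in C_1\cup\dots\cup C_q$, let $t(e)$ be the largest $i\le q$ such that $e\in C_i$. The next lemma says that the arcs of a cut cannot all survive until $H_i$, or $B_i$, has become very small.

**Lemma 3** For $1\le k<q$,

$$B_{k+1}\le\sum_{e\in C_k}B_{t(e)}\qquad\text{and}\qquad H_{k+1}\le\sum_{e\in C_k}H_{t(e)} .$$

**Proof.** The first inequality holds because $B_{k+1}<B_k=b(C_k)$ and $b(e)\le B_{t(e)}$. The second is immediate if some $e\in C_k$ has $t(e)\le k+1$. So assume that $t(e)\ge k+2$ for all $e\in C_k$.

Start with the zero flow and, for $i=1,\dots,q+1$ in turn, use (F2) to augment the current flow to a maximum flow in $G_{\delta_i}$. This is possible because capacities never decrease. Since $H_{q+1}=0$, the final flow $f$ is a transshipment in $G_{\delta_{q+1}}$.

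Let $e\in C_k$. By (F1), at the end of stage $t(e)$ the arc $e$ is saturated, and the remaining augmentations have total value $H_{t(e)}$. Each of them lowers the flow on $e$ by at most its own value. Therefore

$$f(e)\ \ge\ u(e)+\delta_{t(e)}b(e)-H_{t(e)}\ \ge\ u(e)+\delta_{k+2}\,b(e)-H_{t(e)} .$$

Sum this over $e\in C_k$. Since $f(C_k)=d(T_k)=u(C_k)+\delta_{k+1}B_k$, we obtain

$$\sum_{e\in C_k}H_{t(e)}\ \ge\ (\delta_{k+2}-\delta_{k+1})B_k\ =\ \frac{H_{k+1}}{B_{k+1}}B_k\ \ge\ H_{k+1}.$$

∎

**Theorem 2** *Under the assumptions of Section 3, Newton's method solves MCVC and MWC in at most $6m+1$ iterations.*

**Proof.** Call iteration $k\le q$ *closing* if $k=t(e)$ for some arc $e$. At most $|E|$ iterations are closing, and iteration $q$ is one of them because $C_q$ is nonempty. If $k\le q$ is not closing, then $k<t(e)$ for every $e\in C_k$, and Lemmas 2 and 3 give

$$
\begin{aligned}
1&\le\Bigl(1-\frac{H_{k+1}}{H_k}\Bigr)+\Bigl(1-\frac{B_{k+1}}{B_k}\Bigr)\\
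&\le\sum_{e\in C_k}\left[H_{t(e)}\Bigl(\frac1{H_{k+1}}-\frac1{H_k}\Bigr)+B_{t(e)}\Bigl(\frac1{B_{k+1}}-\frac1{B_k}\Bigr)\right].
\end{aligned}
$$

Add these inequalities over all iterations that are not closing. For a fixed arc $e$, the expression in brackets is positive for every $k<t(e)$. Its sum over all these $k$ telescopes to

$$H_{t(e)}\Bigl(\frac1{H_{t(e)}}-\frac1{H_1}\Bigr)+B_{t(e)}\Bigl(\frac1{B_{t(e)}}-\frac1{B_1}\Bigr)<2 .$$

So at most $2|E|$ of the first $q$ iterations are not closing, and $q\le3|E|=6m$. ∎

## 5 A lower bound for the general problem

This section is independent of the proofs above. It shows that the count in Theorem 1 loses only a constant factor. The first half of the construction follows the Fourier argument of Goldmann for the tightness of Goemans' lemma, which is reported in [6].

**Theorem 3** *For every $r\ge4$ there is an LFCO problem with $p=2^{r+2}$ on which Newton's method takes at least $p(\log p-2)/64$ iterations.*

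**Proof.** List the subsets of $\{1,\dots,r\}$ in order of nondecreasing size. Let $s(A)$ be the total size of the sets in the list up to and including $A$. The functions $\chi_A(z)=\prod_{i\in A}z_i$ on $\{-1,1\}^r$, viewed as vectors, form a basis of $\mathbb R^{2^r}$. So there is a vector $\mathbf c$ with $\mathbf c\chi_A=2^{s(A)}$ for all $A$. For $I\subsetneq A$, the vector

$$\mathbf g=\chi_{A\setminus I}\prod_{i\in I}\frac{1+z_i}{2}=2^{-|I|}\sum_{A\setminus I\subseteq A'\subseteq A}\chi_{A'}$$

has entries in $\{-1,0,1\}$. There are fewer than $2^{|A|}$ proper subsets $A'$ of $A$, and each has $s(A')\le s(A)-|A|$. Hence $2^k\le\mathbf{cg}<2^{k+1}$, where $k=s(A)-|I|$. Every $k$ from $1$ to $r2^{r-1}$ arises in this way, and we write $\mathbf g_k$ for a corresponding vector. After replacing $\mathbf c$ by $(\mathbf c,-\mathbf c)$ and $\mathbf g_k$ by the pair of its positive and negative parts, we may assume that $\mathbf g_k\in\{0,1\}^{p/2}$.

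Let $L=r2^{r-4}=p(\log p-2)/64$, $\mathbf a=(\mathbf c,\mathbf 0)$, and $\mathbf b=(\mathbf 0,\mathbf c)$. Let $\mathcal X$ consist of the vectors $\mathbf w_l=(\mathbf g_{4l},\mathbf g_{8l})$ for $1\le l\le L$. Their costs and weights are positive. The ratio $\rho_l=\mathbf{aw}_l/\mathbf{bw}_l$ lies strictly between $16^{-l}/2$ and $2\cdot16^{-l}$. For $l<L$ we thus have

$$\mathbf{aw}_{l+1}>8\,\mathbf{aw}_l\qquad\text{and}\qquad\rho_{l+1}<\rho_l/4 .$$

The first iteration selects $\mathbf w_L$. At $\delta=\rho_{l+1}$, the value of $(\mathbf a-\delta\mathbf b)\mathbf w_j$ is at most $0$ for $j>l$, more than $\frac34\mathbf{aw}_l$ for $j=l$, and less than $\frac18\mathbf{aw}_l$ for $j<l$. So the method selects $\mathbf w_L,\mathbf w_{L-1},\dots,\mathbf w_1$ in turn. ∎

## 6 Concluding Remarks

Padding the instances of Theorem 3 with zero coordinates covers all large $p$. Together with Theorem 1, this shows that the worst-case number of iterations for LFCO is $\Theta(p\log p)$.

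Lemma 1 does not use the assumption that the vectors in $\mathcal X$ have entries $0$ and $1$. If their entries are integers between $0$ and $M\ge1$, the same count gives $2^q\le(qM+1)^p$, and hence $O(p\log(2pM))$ iterations.

The instances of Theorem 3 are not cut problems, and we make no claim that Theorem 2 is tight. Radzik conjectured in [7] that $O(|V|)$ iterations suffice for mean-weight cuts. Our arguments do not decide this.
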